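\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\renewcommand\div{\operatorname{div}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Hidden activation sites in the viscous Eikonal equation: sharp stability for an inverse problem in electrophysiology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the number, positions and instants of cardiac activation sites from one boundary observation for a viscous Eikonal equation. Without viscosity, a site whose wave is nowhere the first to reach the boundary is invisible. We prove that with viscosity $\eps$ such a site changes the data by $\exp(-(\delta+o(1))/2\eps)$, where $\delta$ is the smallest delay of its wave on the boundary. For spherical sites of known radius we prove a global two-sided stability estimate with these weights, provided that the rays of least delay do not touch other sites. Without this proviso the estimate holds up to an exponentially small remainder. It yields uniqueness for small $\eps$ and the sharp noise threshold for each site. We also determine the exponential order of all eigenvalues of the Gauss-Newton matrix. The main tool is an Agmon estimate which remains valid across arbitrary collisions of wave fronts.
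\end{abstract}

\section{Introduction}

This work asks how much one epicardial activation map reveals about the origin of the excitation of the heart. The activation time $T$ is modeled by
\begin{equation}\label{state}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+|\nabla T|_M^2}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\ldots,n,\\
M\nabla T\cdot \nu&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
Here $\Gamma_i$ bounds the $i$-th activation site, $u_i$ is the instant at which this site fires, and $T$ is observed on the epicardium $\Gamma_N$. Kunisch and Trautmann \cite{KT} prove well posedness of \eqref{state} for large $\eps$. For known sites and $\beta>0$ they show that the derivative of the data with respect to $u$ is injective. They also reconstruct positions and instants jointly in numerical experiments. Their analysis leaves open whether the data determine these quantities and the number $n$, and with what stability.

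For $\eps=0$ the answer is negative, since a site whose wave arrives everywhere on $\Gamma_N$ after some other wave leaves no trace. Let $\delta_i\ge0$ be the smallest delay of the $i$-th wave on $\Gamma_N$. Our main result, Theorem \ref{thm:main}, shows that these numbers govern the viscous problem. Write $c_i=(x_i,u_i)$ for the center and the instant of a spherical site. For two configurations $c=\{c_i\}$ and $\tilde c=\{\tilde c_l\}$, possibly with different numbers of sites, we obtain as $\eps\to0$
\begin{equation}\label{intro}
\|T-\tilde T\|_{L^2(\Gamma_N)}=e^{o(1/\eps)}\Big(\sum_i e^{-\delta_i/2\eps}\dist(c_i,\tilde c)+\sum_l e^{-\tilde\delta_l/2\eps}\dist(\tilde c_l,c)\Big),
\end{equation}
uniformly on compact families. This holds in every dimension $d\ge2$, for smooth anisotropic $M$, and includes the nonsmooth case $\beta=0$. If a ray of least delay in $c$ touches another site, we prove the lower bound only up to an exponentially small remainder.

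Eikonal models arise from the bidomain equations in a thin front limit \cite{CGR}, which motivates the study of small $\eps$. The sites stand for the junctions at which the conduction system excites the myocardium, and they must be identified for each patient. Numerical methods were given in \cite{KNPT} for the viscous model with quadratic nonlinearity, and in \cite{GEASI} for the inviscid model, in which a site acts only on its own region of influence. Numerical evidence of non-uniqueness from ECG data is reported in \cite{GGPP}. In the geometric inverse problem of \cite{HILS} the arrival times of all waves are given, so that no source is hidden. We know of no earlier uniqueness or stability theorem for the joint problem associated with \eqref{state}.

The analytic core of \eqref{intro} is a large deviation estimate for the linearized equation. For a fixed smooth drift such estimates are classical \cite{FW}. Our lower bound uses the logarithmic transformation of \cite{Fl,EI}. Our upper bound uses the weights of Agmon \cite{Ag}, which were applied to the observability of viscous gradient flows in \cite{LL}. A drift with a jump across a hyperplane is treated in \cite{BDE,IN}. In our case the drift depends on $\eps$ and has layers of unknown geometry wherever fronts collide, and these layers might carry information better than the surrounding tissue. For the quadratic model the Hopf-Cole transformation removes this difficulty, but it does not linearize \eqref{state}. The new ingredient is a corrected weight together with a multiplier, both built from $\nabla T$, which show that the layers do not improve the rate.

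The paper is organized as follows. After stating the problem we analyze \eqref{state} for small $\eps$, and then the linearized equation. Next we compute the effect of removing or moving sites. We show that these effects cannot cancel, which gives \eqref{intro}. We close with the matrix of the Levenberg Marquardt method and an example.

\section{Problem statement}

Let $U\subset\R^d$, $d\ge2$, be a bounded, connected, smooth domain with boundary $\Gamma_N$ and outer normal $\nu$. Let $M\in C^\infty(\R^d)^{d\times d}$ be symmetric, positive definite and constant outside a compact set, and put $|v|_M^2=Mv\cdot v$. We fix $\beta\in[0,1)$ and set $\kappa=\sqrt{1-\beta}$. Lengths and geodesics refer to the travel time metric $g=\kappa^2M^{-1}$. Thus a function $\phi$ is $1$-Lipschitz along curves if and only if $|\nabla\phi|_M\le\kappa$. The length distance in $\bar U$ is denoted by $\rho_U$.

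\begin{definition}
A \emph{configuration} $c$ consists of $n\ge1$ smooth domains $\omega_i$ with disjoint closures in $U$ and of numbers $u_i$, such that $\Omega=U\setminus\bigcup_i\bar\omega_i$ is connected and
\begin{equation}\label{causal}
\mu:=\min_{i\ne j}\big(\rho_U(\omega_i,\omega_j)-|u_i-u_j|\big)>0 .
\end{equation}
We write $\Gamma_i=\partial\omega_i$, $\Gamma=\bigcup_{i=1}^n\Gamma_i$ and $S_\eps(c)=T|_{\Gamma_N}$, where $T$ solves \eqref{state}.
\end{definition}

Condition \eqref{causal} says that each site fires before another wave reaches it. It is the strict form of the compatibility condition in \cite{GEASI}.

Let $\rho$ be the length distance in $\bar\Omega$ and $\rho_i=\rho(\Gamma_i,\cdot)$. The inviscid activation time and the delays are
\[
T_0=\min_i(u_i+\rho_i),\qquad D_i=u_i+\rho_i-T_0,\qquad \delta_i=\min_{\Gamma_N}D_i .
\]
By \eqref{causal} we have $T_0=u_i+\rho_i$ near $\Gamma_i$ and $D_i\ge\mu$ on $\Gamma_j$ for $j\ne i$. Extended by $u_i$ on $\omega_i$, the function $T_0$ is $1$-Lipschitz for $\rho_U$. Hence
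\begin{equation}\label{T0U}
T_0=\min_i\big(u_i+\rho_U(\omega_i,\cdot)\big).
\end{equation}
A site with $\delta_i>0$ is called \emph{hidden}. By \eqref{T0U}, removing it does not change $T_0|_{\Gamma_N}$.

\begin{definition}
A \emph{ray} of the $i$-th site is a unit speed shortest curve in $\bar\Omega$ from $\Gamma_i$ to some point. The site is \emph{obstructed} if one of its rays to a minimum point of $D_i|_{\Gamma_N}$ meets some $\Gamma_j$, $j\neq i$.
\end{definition}

Since $D_i$ is nondecreasing along the rays of the $i$-th site, an obstructed site has $\delta_i\ge\mu$. In particular only hidden sites can be obstructed.

The shape of the sites has to be normalized if positions are to be identified. Indeed, enlarging $\omega_i$ up to a level surface $\{T=u_i+t\}$ and replacing $u_i$ by $u_i+t$ does not change the data. We fix $r>0$ below the injectivity radius of $g$. A configuration is \emph{spherical} if each $\omega_i$ is a geodesic ball of radius $r$ with some center $x_i$. We then regard $c$ as the set of points $c_i=(x_i,u_i)\in\R^{d+1}$. A \emph{compact family} is a set of spherical configurations whose parameters form a compact subset of $\bigsqcup_n\R^{(d+1)n}$. The inverse problem is to recover $c$ from $S_\eps(c)$.

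Uniform estimates will be derived from statements about sequences $\eps\to0$. We write $c^\eps\to c$ if $u_i^\eps\to u_i$ and $\omega_i^\eps=\Phi_\eps(\omega_i)$, where the diffeomorphisms $\Phi_\eps$ tend to the identity in $C^\infty$ and equal it in a fixed neighbourhood of $\Gamma_N$. For spherical configurations this follows from convergence of the parameters. The symbols $\Omega_\eps,\Gamma^\eps,\rho_i^\eps$ refer to $c^\eps$. The symbols $\Omega,\Gamma,\rho_i,T_0,D_i,\delta_i$ refer to $c$, and functions on $\bar\Omega$ are extended continuously to $\bar U$. The distances and delays of $c^\eps$ converge uniformly to those of $c$.

\section{Well posedness and small viscosity limit of the state equation}

We use the strong maximum principle and Hopf's lemma for $W^{2,p}$ functions, $p>d$, and operators with bounded drift, see \cite[Section 3.2 and Theorem 9.6]{GT}. They imply that a subsolution with vanishing Neumann data on $\Gamma_N$ attains its maximum on the rest of the boundary. Since the nonlinearity is Lipschitz, the comparison principle holds for \eqref{state}.

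\begin{proposition}
For every $\eps>0$, problem \eqref{state} has a unique solution $T\in W^{3,p}(\Omega)$, $d<p<\infty$. The function $s=\sqrt{\beta+|\nabla T|_M^2}$ is positive a.e.
\end{proposition}
\begin{proof}
For $T\in C^1(\bar\Omega)$ let $G(T)$ solve \eqref{state} with the square root evaluated at $T$. The map $G$ is continuous and compact on $C^1(\bar\Omega)$. Suppose that $T_j=\lambda_jG(T_j)$ with $\lambda_j\in[0,1]$ and $\|T_j\|_{C^1}\to\infty$. A subsequence of $T_j/\|T_j\|_{C^1}$ converges in $C^1$, and weakly in $W^{2,p}$, to a nonzero solution of $-\eps\div(M\nabla w)+\lambda|\nabla w|_M=0$ with homogeneous boundary conditions. This contradicts the maximum principle, so Schaefer's theorem gives a solution in $W^{2,p}$. It is unique by comparison, and it lies in $W^{3,p}$ because $s\in W^{1,p}$. Finally $D^2T=0$ a.e.\ on $\{s=0\}$, so the equation forces this set to be null.
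\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\phi_0$ be $1$-Lipschitz on $(\bar\Omega,\rho)$ and $\eta>0$. There is $\phi\in C^\infty(\bar U)$ with $|\phi-\phi_0|<\eta$ on $\bar\Omega$ and
\begin{equation}\label{phi}
|\nabla\phi|_M<\kappa\ \text{ on }\bar\Omega,\qquad M\nabla\phi\cdot\nu=0\ \text{ on }\Gamma_N.
\end{equation}
\end{lemma}
\begin{proof}
Double $\bar\Omega$ along its boundary in $g$-normal coordinates. This gives a closed manifold with a continuous metric, on which the even extension of $\phi_0$ is $1$-Lipschitz. Mollification with a partition of unity gives smooth uniform approximations whose Lipschitz constants are at most $1+o(1)$. Take the even part, multiply by a constant slightly below $1$, and extend smoothly into the sites.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $\theta\ge0$ and let $\tau\in C^2(\R^d)$ have bounded gradient and solve
\begin{equation}\label{entire}
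-\Delta\tau+\sqrt{\beta\theta^2+|\nabla\tau|^2}=\theta .
\end{equation}
Then $|\nabla\tau|\le\kappa\theta$ and $\tau$ is concave.
\end{lemma}
\begin{proof}
The translates $\tau(\cdot+y)-\tau(y)$ are bounded in $W^{3,p}_{\rm loc}$, hence precompact in $C^2_{\rm loc}$. Let $K=\sup|\nabla\tau|$. Some limit $\bar\tau$ of translates has $\partial_\xi\bar\tau(0)=K$ for a unit vector $\xi$. The function $w=\partial_\xi\bar\tau\le K$ satisfies $|\Delta w|\le|\nabla w|$, so it is constant. Therefore $\nabla\bar\tau\equiv K\xi$, and \eqref{entire} gives $K=\kappa\theta$.

For $z\in\R^d$ the function $w=\tau(\cdot+z)+\tau(\cdot-z)-2\tau$ is bounded. By convexity of the square root term, $\Delta w\ge-|\nabla w|$. For a suitable limit $\bar\tau$ of translates the corresponding function attains the value $\sup w$, and so it equals this constant. If $\sup w>0$, then $\bar\tau(jz)$ grows quadratically in $j$, which is impossible.
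\end{proof}

\begin{theorem}\label{thm:limit}
Let $c^\eps\to c$ and let $T$ solve \eqref{state} for $c^\eps$. Uniformly on $\bar\Omega_\eps$:
\begin{itemize}
\item[(i)] $T=T_0+o(1)$ and $|\nabla T|_M\le\kappa+o(1)$;
\item[(ii)] $\eps|D^2T|\le C$ and $\eps D^2T\le o(1)\,\mathrm{Id}$;
\item[(iii)] $T=u_i^\eps+(1+o(1))\rho_i^\eps$ where $\rho_i^\eps\le R$, for some fixed $R>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $R$ so that $T_0=u_i+\rho_i$ on $\{\rho_i\le3R\}$, and so that $\{\rho_i^\eps\le2R\}$ is a collar, away from the rest of the boundary, on which $\rho_i^\eps$ is uniformly smooth. Put $K=\max|\nabla T|_M$ and fix $\eta\in(0,1)$.

1. Lower bounds: Apply Lemma \ref{lem:smooth} to $T_0$. For small $\eps$ the function $\phi-2\eta$ is a subsolution of \eqref{state}. As $\eta$ is arbitrary, $T\ge T_0-o(1)$. Hence the subsolution $u_i^\eps+(1-\eta)\rho_i^\eps$ lies below $T$ on the boundary of the collar, and therefore inside it. In particular $K\ge\kappa-o(1)$.

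2. Upper barrier: Let $G(t)=4RK\kappa^{-1}e^{-R/\eps}(e^{t/2\eps}-1)$ and $\bar T=u_i^\eps+(1+\eta)\rho_i^\eps+G(\rho_i^\eps)$. Since $T\le u_i^\eps+K\kappa^{-1}\rho_i^\eps$, we have $T\le\bar T$ on the boundary of the collar. From $\eps G''=G'/2$ and $\sqrt{\beta+\kappa^2(1+t)^2}\ge1+\kappa^2t$ we get, for small $\eps$,
\[
-\eps\div(M\nabla\bar T)+\sqrt{\beta+|\nabla\bar T|_M^2}-1\ge\kappa^2\big(\eta+\tfrac12G'\big)-C\eps(2+G')\ge0 .
\]
So $T\le\bar T$ in the collar. As $G(t)\le tG'(R)=o(1)Kt$ for $t\le R$, we conclude that
\begin{equation}\label{collar}
|T-u_i^\eps-\rho_i^\eps|\le o(1)K\rho_i^\eps\quad\text{where }\rho_i^\eps\le R.
\end{equation}

3. Blow-up: Let $x_\eps\in\bar\Omega_\eps$ be arbitrary. Pass to a subsequence along which $x_\eps$ converges and $1/K\to\theta\in[0,\infty)$. Take uniformly smooth coordinates with origin $x_\eps$ in which $M(x_\eps)$ becomes the identity and the nearby boundary, if any, is flat. The functions $(T(\eps y)-T(0))/(\eps K)$ have bounded gradients. By $W^{2,p}$ and Schauder estimates a subsequence converges locally in $C^2$, up to the boundary, to a solution $\tau$ of \eqref{entire} in $\R^d$ or in a half space. At a Neumann boundary we extend $\tau$ by even reflection. At a Dirichlet boundary $\tau$ is affine by \eqref{collar}. Thus Lemma \ref{lem:liouville} applies in all cases.

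Taking for $x_\eps$ a maximum point of $|\nabla T|_M$ gives $1\le\kappa\theta$, hence $K\to\kappa$. Now (iii) is \eqref{collar}, and (i) follows from Step 1 and $T\le u_i^\eps+K\kappa^{-1}\rho_i^\eps$. For arbitrary $x_\eps$, the $C^2$ convergence to a concave function gives (ii).
\end{proof}

\section{Exponential decay for the linearized state equation}

Throughout this section $c^\eps\to c$ and $T$ is as in Theorem \ref{thm:limit}. We put
\[
X=\nabla T/s,\qquad \sigma=1-s=-\eps\div(M\nabla T).
\]
The linearized operator and its bilinear form are
\[
Lv=-\eps\div(M\nabla v)+MX\cdot\nabla v,\qquad B(v,w)=\int_{\Omega_\eps}\eps M\nabla v\cdot\nabla w+(MX\cdot\nabla v)\,w\d x .
\]
Let $V=\{v\in H^1(\Omega_\eps):v|_{\Gamma^\eps}=0\}$. For smooth $f$ let $Pf$ be the solution of $Lh=0$ with $h=f$ on $\Gamma^\eps$ and $M\nabla h\cdot\nu=0$ on $\Gamma_N$. It exists by the Fredholm alternative and the maximum principle. The operator $P$ is positive and $P1=1$, so it extends to $f\in C(\bar U)$. Let $\chi_i$ be a cutoff function which equals $1$ near $\Gamma_i$ and is supported close to $\Gamma_i$. Then $v_i=P\chi_i$ is the linearized response to a change of $u_i$.

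The following inequality controls the collision layers.

\begin{lemma}\label{lem:alg}
Let $b,q\in\R^{d+1}$ with $|b|=1$ and $|q|\le1$. Let $A$ be symmetric and positive semidefinite with $\tr A=\sigma\in[0,1]$. Put $k=1+\sigma/2+\sigma^2/8$ and $k'=1/2+\sigma/4$. Then
\begin{multline*}
E:=-2k\sigma+2k'(1-\sigma)\,b\cdot Ab+q\cdot Ab\\
+\big|k(1-\sigma)b+\tfrac\sigma2q-b\big|^2+\big|q+\sigma b-\tfrac32Ab\big|^2-1\le-(1-|q|^2).
\end{multline*}
\end{lemma}
\begin{proof}
The expression $E+(1+\sigma^2/4)(1-|q|^2)$ is affine in $q$. So it suffices to prove $E\le0$ for $|q|=1$. This is clear for $\sigma=0$. Otherwise put $y=Ab/\sigma$, $\alpha=b\cdot y$ and $z=q-b$. Then $|y|^2\le\alpha$ because $A^2\le\sigma A$, and $2b\cdot z=-|z|^2$. With $t=\sigma(3+\sigma)/4\in[0,\sigma]$ we have
\begin{align*}
-2k\sigma&=-2\sigma-\sigma^2-\tfrac14\sigma^3,\\
2k'(1-\sigma)\,b\cdot Ab+q\cdot Ab&\le\sigma\big((2-\tfrac\sigma2)\alpha+z\cdot y\big),\\
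\big|k(1-\sigma)b+\tfrac\sigma2q-b\big|^2&=\tfrac{\sigma^2}4|z-tb|^2=\tfrac{\sigma^2}4\big((1+t)|z|^2+t^2\big)\le\tfrac{\sigma^2}2|z|^2+\tfrac14\sigma^3,\\
\big|q+\sigma b-\tfrac32Ab\big|^2-1&=\sigma\big(2-|z|^2-3\alpha-3z\cdot y\big)+\sigma^2\big(1-3\alpha+\tfrac94|y|^2\big).
\end{align*}
Adding these and using $\alpha\ge|y|^2$ gives
\[
E/\sigma\le-\big(1-\tfrac\sigma2\big)|z|^2-2z\cdot y-\big(1+\tfrac54\sigma\big)|y|^2 .
\]
The right side is nonpositive, since $(1-\frac\sigma2)(1+\frac54\sigma)\ge1$ on $[0,1]$.
\end{proof}

\begin{proposition}\label{prop:agmon}
Let $\phi\in C^\infty(\bar U)$ satisfy \eqref{phi} and put $\psi=T-\phi+\frac32\eps\sigma$. Then $\nabla\psi$ is bounded uniformly in $\eps$, and there is $c_0>0$ such that for small $\eps$
\[
B(v,e^{-\psi/\eps}v)\ge\frac{c_0}\eps\int_{\Omega_\eps}e^{-\psi/\eps}v^2\d x\qquad\text{for all }v\in V.
\]
\end{proposition}
\begin{proof}
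With $W=e^{-\psi/2\eps}v$ we have
\[
B(v,e^{-\psi/\eps}v)=\int_{\Omega_\eps}\eps|\nabla W|_M^2+W\,MX\cdot\nabla W-\frac{|\nabla\psi-X|_M^2-|X|_M^2}{4\eps}W^2\d x .
\]
We introduce the Lipschitz vector field $Z=k(\sigma)\nabla T+\frac\sigma2\nabla\phi$. Since $MZ\cdot\nu=0$ on $\Gamma_N$ and $W=0$ on $\Gamma^\eps$,
\[
\int_{\Omega_\eps}W\,MZ\cdot\nabla W\d x=-\frac12\int_{\Omega_\eps}\div(MZ)\,W^2\d x .
\]
Write $X=Z+(X-Z)$ in the term $W\,MX\cdot\nabla W$ and apply Young's inequality to the second part. This gives $B(v,e^{-\psi/\eps}v)\ge-\frac1{4\eps}\int E_\eps W^2\d x$, where
\[
E_\eps=2\eps\div(MZ)+|Z-X|_M^2+|\nabla\psi-X|_M^2-|X|_M^2 .
\]
At a point with $s>0$ define, in $\R^{d+1}$,
\[
b=\frac{(M^{1/2}\nabla T,\sqrt\beta)}s,\quad q=(M^{1/2}\nabla\phi,\sqrt\beta),\quad A=\begin{pmatrix}-\eps M^{1/2}D^2T\,M^{1/2}&0\\0&0\end{pmatrix}.
\]
Then $|b|=1$, and $|q|$ is bounded by a constant less than $1$. By Theorem \ref{thm:limit}, $A$ is bounded, $A\ge-o(1)\mathrm{Id}$, $\tr A=\sigma+O(\eps)$ and $-o(1)\le\sigma\le1$. Differentiating $s$ gives $\eps(M^{1/2}\nabla\sigma,0)=Ab+O(\eps)$. Hence $\nabla\psi$ is bounded, and
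\begin{align*}
2\eps\div(MZ)&=-2k\sigma+2k'(1-\sigma)\,b\cdot Ab+q\cdot Ab+O(\eps),\\
|Z-X|_M^2&\le\big|k(1-\sigma)b+\tfrac\sigma2q-b\big|^2,\\
|\nabla\psi-X|_M^2-|X|_M^2&=|(M^{1/2}\nabla\psi,0)-b|^2-1=\big|q+\sigma b-\tfrac32Ab\big|^2-1+O(\eps).
\end{align*}
The expression $E$ in Lemma \ref{lem:alg} is a polynomial in $(b,q,A,\sigma)$. These arguments are bounded and satisfy the hypotheses of the lemma up to $o(1)$. Therefore $E_\eps\le-(1-|q|^2)+o(1)$ a.e., with a uniform error, and the claim follows.
\end{proof}

For $\Sigma\subset\Gamma$ we put
\[
D_\Sigma(x)=\inf_{y\in\Sigma}\big(T_0(y)+\rho(y,x)\big)-T_0(x),\qquad D_\emptyset=\infty .
\]
Then $D_{\Gamma_i}=D_i$. If $\Sigma$ is closed, \eqref{causal} implies that $D_\Sigma>0$ on $\Gamma\setminus\Sigma$.

\begin{theorem}\label{thm:decay}
Let $f\in C(\bar U)$.
\begin{itemize}
\item[(i)] If $x_\eps\in\bar\Omega_\eps$ and $x_\eps\to y\in\Gamma$, then $Pf(x_\eps)\to f(y)$.
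\item[(ii)] If $f\ge0$, $\Sigma=\Gamma\cap\{f>0\}$ and $\Sigma'=\Gamma\cap\supp f$, then
\[
e^{-(D_\Sigma+o(1))/2\eps}\le Pf\le e^{-(D_{\Sigma'}-o(1))/2\eps}
\]
uniformly on compact subsets of $\Omega\cup\Gamma_N$. In particular $-2\eps\log v_i\to D_i$ uniformly on $\Gamma_N$.
\end{itemize}
\end{theorem}
\begin{proof}
1. Upper bound: We prove it uniformly on $\bar\Omega_\eps$. If $\Sigma'=\emptyset$, then $Pf=0$ for small $\eps$. Otherwise write $D=D_{\Sigma'}$, fix $\eta>0$, and let $N=\{D<\eta\}$, a neighbourhood of $\Sigma'$. Choose smooth $\bar f,\chi$ with values in $[0,1]$ such that $\bar f=1$ near $\Sigma'$, $\chi=0$ near $\supp\bar f$ and $\supp(1-\chi)\subset N$. For small $\eps$ we have $f\le C\bar f$ on $\Gamma^\eps$. So it suffices to estimate $h=P\bar f$, which has values in $[0,1]$.

Apply Lemma \ref{lem:smooth} to $T_0+D$, and let $\psi$ be as in Proposition \ref{prop:agmon}. Then $|\psi+D|\le2\eta$ for small $\eps$. Since $B(h,e^{-\psi/\eps}\chi^2h)=0$, we find
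\[
B(\chi h,e^{-\psi/\eps}\chi h)=\int_{\Omega_\eps}h^2\,M\nabla\chi\cdot\big(\eps\nabla(e^{-\psi/\eps}\chi)+e^{-\psi/\eps}\chi X\big)\d x\le Ce^{3\eta/\eps}.
\]
Proposition \ref{prop:agmon} yields $\int e^{D/\eps}\chi^2h^2\d x\le Ce^{5\eta/\eps}$.

Let $x\notin N$. In the ball of radius $\eps$ about $x$ we have $\chi=1$, and any boundary condition for $h$ is homogeneous. After rescaling by $\eps$ the coefficients of the equation are uniformly bounded. The local $L^2$--$L^\infty$ estimate therefore gives $h(x)^2\le C\eps^{-d}e^{(6\eta-D(x))/\eps}$. For $x\in N$ this follows from $h\le1$. As $\eta$ is arbitrary, the upper bound is proved.

2. Boundary values: For any $f$, the function $f_1=(|f-f(y)|-\eta)_+$ vanishes near $y$, and $|Pf-f(y)|\le\eta+Pf_1$. By Step 1, $Pf_1(x_\eps)\to0$. This proves (i).

3. Lower bound: Assume $\Sigma\ne\emptyset$ and put $I_\eps=-2\eps\log Pf$. Apply Harnack's inequality on chains of balls of radius comparable to $\eps$, with reflection at $\Gamma_N$. It gives $|I_\eps(x)-I_\eps(x')|\le C(|x-x'|+\eps)$ for points at distance at least $\eps$ from $\Gamma^\eps$. Together with (i), this shows that a subsequence converges, uniformly on compact subsets of $\Omega\cup\Gamma_N$, to a Lipschitz function $I$ on $\bar\Omega$ with $I=0$ on $\Sigma$. The equation for $Pf$ reads
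\begin{equation}\label{logeq}
|\nabla I_\eps+X|_M^2=|X|_M^2+2\eps\div(M\nabla I_\eps).
\end{equation}
Let $0\le\zeta\in C_c^\infty(\Omega)$. We have $\sigma\ge-o(1)$ and $\int\zeta\sigma\d x=-\eps\int T\div(M\nabla\zeta)\d x\to0$. Thus $X-\nabla T=\sigma X\to0$ in $L^1_{\rm loc}$, and $\nabla I_\eps+X\to\nabla(I+T_0)$ in distributions. Moreover $|X|_M\le\kappa+o(1)$ by Theorem \ref{thm:limit}(i). Testing \eqref{logeq} with $\zeta$ and using weak lower semicontinuity in $L^2_{\rm loc}$, we obtain $|\nabla(I+T_0)|_M\le\kappa$ a.e. Hence $I(x)+T_0(x)\le T_0(y)+\rho(y,x)$ for all $y\in\Sigma$, that is, $I\le D_\Sigma$. This holds for every convergent subsequence, which proves the lower bound.
\end{proof}

\section{Removing and moving activation sites}

Let $T,T'$ solve the differential equation in \eqref{state} on a common open set, and let $L,L'$ be the linearizations at $T,T'$. Convexity of the nonlinearity gives
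\begin{equation}\label{convex}
L(T'-T)\le0\le L'(T'-T).
\end{equation}
This transfers Theorem \ref{thm:decay} to the nonlinear problem. The first result requires no assumption on shapes or obstruction.

\begin{proposition}\label{prop:remove}
Let $c^\eps\to c$, and let $\hat c^\eps$ arise from $c^\eps$ by removing the sites with indices in a nonempty set $J\subsetneq\{1,\ldots,n\}$. Uniformly on $\Gamma_N$,
\[
S_\eps(\hat c^\eps)-S_\eps(c^\eps)=\exp\Big(-\frac{\min_{j\in J}D_j+o(1)}{2\eps}\Big).
\]
\end{proposition}
\begin{proof}
Let $T,\hat T$ be the two solutions. By Theorem \ref{thm:limit}(i) and \eqref{causal}, $\mu/2\le\hat T-T\le C$ on $\Gamma_j^\eps$ for $j\in J$. On the rest of $\Gamma^\eps$ the difference vanishes. By \eqref{convex}, $\hat T-T\le C\sum_{j\in J}v_j$.

Let $T'$ be the solution on $\Omega_\eps$ with $u_j^\eps$ replaced by $u_j^\eps+\eps$ for $j\in J$, and let $v_j'$ be its linearized responses. Comparison and \eqref{convex} give $\hat T-T\ge T'-T\ge\eps\sum_{j\in J}v_j'$. The modified configurations also converge to $c$, so Theorem \ref{thm:decay} applies to both bounds.
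\end{proof}

For a spherical site we write $\gamma_\xi(t)=\exp_{x_i}(t\xi)$, where $\xi$ is a $g$-unit vector at $x_i$.

\begin{proposition}\label{prop:move}
Let $c^\eps\to c$ and $\bar c^\eps\to c$ be spherical and differ only in the $i$-th site. Assume that $\Delta=|\bar c_i^\eps-c_i^\eps|>0$ and $(\bar c_i^\eps-c_i^\eps)/\Delta\to(\dot x,\dot u)$. Then $w=S_\eps(\bar c^\eps)-S_\eps(c^\eps)$ satisfies
\[
|w|\le\Delta\, e^{-(D_i-o(1))/2\eps}\quad\text{uniformly on }\Gamma_N.
\]
Suppose that $x\in\Gamma_N$ is the endpoint of exactly one ray of the $i$-th site, that this ray starts at $y=\gamma_\xi(r)$, and that $\dot u\ne g(\xi,\dot x)$. Then $|w(x)|=\Delta\, e^{-(D_i(x)+o(1))/2\eps}$.
\end{proposition}
\begin{proof}
Let $T,T'$ be the solutions for $c^\eps,\bar c^\eps$, with operators $P,P'$. Put
\[
f(z)=\chi_i(z)\big(\dot u+\nabla_{x_i}\dist_g(x_i,z)\cdot\dot x\big),
\]
so that $f(\gamma_\xi(r))=\dot u-g(\xi,\dot x)$. Consider the part of $\partial(\Omega_\eps\cap\Omega_\eps')$ near $\Gamma_i$, where $\Omega_\eps'$ is the domain of $T'$. Its points are within $C\Delta$ of both spheres. Hence Theorem \ref{thm:limit}(iii) gives $T'-T=\Delta(f+o(1))$ there. On the other sites $T'-T=0$. By Theorem \ref{thm:decay}(i), \eqref{convex} and the maximum principle, for every $\eta>0$ and small $\eps$,
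\[
\Delta\,P'(f-\eta\chi_i)\le T'-T\le\Delta\,P(f+\eta\chi_i)\quad\text{in }\Omega_\eps\cap\Omega_\eps' .
\]
Theorem \ref{thm:decay}(ii) gives the first claim.

Suppose that $f(y)>0$, take $\eta<f(y)$, and split $f-\eta\chi_i=f_+-f_-$ into positive and negative parts. Then $P'f_+(x)\ge e^{-(D_i(x)+o(1))/2\eps}$. The set $\Sigma'=\Gamma\cap\supp f_-$ is a compact subset of $\Gamma_i\setminus\{y\}$. Since the ray is unique, $D_{\Sigma'}(x)>D_i(x)$, and so $P'f_-(x)$ is exponentially smaller. This proves the second claim. If $f(y)<0$, use $P(f+\eta\chi_i)$ in the same way.
\end{proof}

\section{Stability of the inverse problem}

It remains to exclude cancellations between different sites. We use the theorem that unit speed shortest curves in a smooth Riemannian manifold with boundary are $C^1$ \cite{AA}. In particular a ray can meet $\partial\Omega$ transversally only at its endpoints. A ray leaves its site along the normal geodesic.

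We also need the first variation formula. Let $\Theta$ be $1$-Lipschitz on $(\bar\Omega,\rho)$ and increase at unit rate along a ray $\gamma\colon[0,\ell]\to\bar\Omega$ with endpoint $x\in\Gamma_N$. Then
\begin{equation}\label{firstvar}
\text{the differential of $\Theta|_{\Gamma_N}$ at $x$, if it exists, determines $\dot\gamma(\ell)$.}
\end{equation}
Indeed, $\Theta(x')-\Theta(x)\le\rho(\gamma(\ell-t),x')-t$. Taking $x'=x+t\tau+o(t)$ on $\Gamma_N$ gives $d\Theta(\tau)\le|\dot\gamma(\ell)+\tau|_g-1$ for all tangent vectors $\tau$. Hence $d\Theta(\tau)=g(\dot\gamma(\ell),\tau)$. The outer normal component of the unit vector $\dot\gamma(\ell)$ is nonnegative, so it is determined as well.

We call a ray \emph{free} if it meets $\partial\Omega$ only at its endpoints and ends transversally on $\Gamma_N$.

\begin{lemma}\label{lem:window}
Let $a_i\in\R\cup\{\infty\}$ satisfy $\min_i(a_i+\delta_i)=0$, and assume that no site attaining this minimum is obstructed. For every $\eta>0$ there are an index $i$ and a nonempty open set $O\subset\Gamma_N$ such that
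\[
a_i+D_i<\eta\quad\text{and}\quad a_i+D_i<a_j+D_j\quad\text{on }O\text{ for all }j\ne i .
\]
Moreover each $x\in O$ is the endpoint of exactly one ray of the $i$-th site. This ray is free, and its starting point defines a diffeomorphism of $O$ onto an open subset of $\Gamma_i$.
\end{lemma}
\begin{proof}
Let $F=\min_j(a_j+D_j)$ and $\Theta=F+T_0=\min_j(a_j+u_j+\rho_j)$. Call a ray of the $j$-th site with endpoint $x$ \emph{active} if $a_j+D_j(x)=F(x)$. Along such a ray $\Theta$ increases at unit rate. Uniform limits of active rays are active.

For $\lambda\in(0,1)$ let $x_\lambda$ minimize $F+\lambda\Theta$ on $\Gamma_N$. Then $F(x_\lambda)\to0$ as $\lambda\to0$. For small $\lambda$ no active ray to $x_\lambda$ meets another site, since otherwise a limiting ray would contradict the assumption. Fix such a $\lambda$ with $F(x_\lambda)<\eta$, and let $\gamma$ be an active ray to $x_\lambda$, of length $\ell$. The function $F+\lambda\Theta=(1+\lambda)\Theta-T_0$ is $3$-Lipschitz. At $\gamma(\ell-t)$ it lies at least $\lambda t$ below its minimum over $\Gamma_N$. Hence $\rho(\gamma(\ell-t),\Gamma_N)\ge\lambda t/3$, and $\gamma$ is free.

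Let $Y\subset\Gamma$ be the set of points whose normal geodesic first returns to $\partial\Omega$ transversally on $\Gamma_N$. The set $Y$ is open and the return map $Q\colon Y\to\Gamma_N$ is smooth. A ray from $y\in Y$ to a point of $\Gamma_N$ is free and ends at $Q(y)$. By compactness, all active rays to points of $\Gamma_N$ near $x_\lambda$ start in $Y$.

By the theorems of Rademacher and Sard we can choose such a point $x$, with $F(x)<\eta$, which is a point of differentiability of $\Theta|_{\Gamma_N}$ and a regular value of $Q$. By \eqref{firstvar} all active rays to $x$ have the same final velocity. Being free, they coincide. Let $y\in\Gamma_i$ be their starting point. Then $i$ is the only minimizing index at $x$, and hence near $x$. Rays of the $i$-th site to points near $x$ start near $y$, where $Q$ is a diffeomorphism. A small neighbourhood $O$ of $x$ has all the required properties.
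\end{proof}

\begin{lemma}\label{lem:rigid}
Let $c,\tilde c$ be spherical, and let $i$ and $O$ be given by Lemma \ref{lem:window} for $c$. If $\tilde\rho_l-\rho_i$ equals a constant $K$ on a nonempty open subset of $O$, then $K=0$ and $\tilde x_l=x_i$.
\end{lemma}
\begin{proof}
The points of this subset are $x=\gamma_\xi(\ell)$, where $\ell=r+\rho_i(x)$ and $\xi$ ranges over an open set of directions. For $0<t<\ell$ the segment $\gamma_\xi|_{[0,t]}$ is shortest among nearby curves. Together with the choice of $r$, this shows that $(t,\xi)\mapsto\gamma_\xi(t)$ is a local diffeomorphism for $-r<t<\ell$, $t\ne0$. By Sard's theorem, $\gamma_\xi|_{(0,\ell)}$ is transversal to $\tilde\Gamma$ for a.e.\ $\xi$.

For such $\xi$ let $\tilde\gamma$ be a ray of $\tilde c$ from $\tilde\Gamma_l$ to $x$. Since $\rho_i$ is smooth on $O$, \eqref{firstvar} shows that $\tilde\gamma$ and $\gamma_\xi$ have the same final velocity. Traced backwards, $\tilde\gamma$ follows $\gamma_\xi$ until it reaches $x_i$ or first meets $\tilde\Gamma$ at a parameter $t_0\in(0,\ell)$.

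The first case occurs for at most one $\xi$. Indeed, if $x_i\in\tilde\Gamma_l$, then $\xi$ must be the normal. If $x_i\notin\tilde\Gamma_l$, then two such rays could be spliced at $x_i$ into a ray with a corner.

In the second case $\tilde\gamma$ starts at $\gamma_\xi(t_0)$, by transversality. Hence $\ell-t_0=\tilde\rho_l(x)=\ell-r+K$. Since $\tilde\gamma$ starts normally to $\tilde\Gamma_l$, we get $\tilde x_l=\gamma_\xi(t_0-r)=\gamma_\xi(-K)$, with $-r<-K<\ell$. This holds for a.e.\ $\xi$, so $\gamma_\xi(-K)$ does not depend on $\xi$. That is possible only for $K=0$, and then $\tilde x_l=x_i$.
\end{proof}

For spherical configurations we define
\[
\mathcal D_\eps(c,\tilde c)=\sum_ie^{-\delta_i/2\eps}\dist(c_i,\tilde c)+\sum_le^{-\tilde\delta_l/2\eps}\dist(\tilde c_l,c),
\]
where $\dist$ is the Euclidean distance from a point to a finite subset of $\R^{d+1}$. For a compact family $\mathcal K$ let $\delta_*(\mathcal K)$ be the infimum of the delays of all obstructed sites of its members. It is positive, because $\mu$ is bounded below on $\mathcal K$. It equals $\infty$ if there are no obstructed sites.

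\begin{theorem}\label{thm:main}
Let $\mathcal K,\tilde{\mathcal K}$ be compact families and $\eta>0$. There is $\eps_0>0$ such that for all $\eps<\eps_0$, $c\in\mathcal K$ and $\tilde c\in\tilde{\mathcal K}$
\begin{equation}\label{main}
e^{-\eta/\eps}\,\mathcal D_\eps(c,\tilde c)-e^{-\delta_*(\mathcal K)/2\eps}\le\|S_\eps(c)-S_\eps(\tilde c)\|_{L^2(\Gamma_N)}\le e^{\eta/\eps}\,\mathcal D_\eps(c,\tilde c).
\end{equation}
If the members of $\mathcal K$ have no obstructed sites, the remainder vanishes and $S_\eps(c)=S_\eps(\tilde c)$ implies $c=\tilde c$.
\end{theorem}
\begin{proof}
By compactness it suffices to prove \eqref{main} along a subsequence of arbitrary sequences $\eps\to0$, $c^\eps\to c\in\mathcal K$, $\tilde c^\eps\to\tilde c\in\tilde{\mathcal K}$ with $c^\eps\ne\tilde c^\eps$. Put $w=S_\eps(\tilde c^\eps)-S_\eps(c^\eps)$ and $\mathcal D=\mathcal D_\eps(c^\eps,\tilde c^\eps)$. Number the sites so that $c_i=\tilde c_i$, $i\le m$, are exactly the common points of $c$ and $\tilde c$.

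1. Different inviscid data: Suppose that $T_0\ne\tilde T_0$ at some $x\in\Gamma_N$. Then $\|w\|_{L^2(\Gamma_N)}$ has a positive limit. Assume that $T_0(x)<\tilde T_0(x)$, the other case being symmetric. By \eqref{T0U}, a site of $c$ with $D_i(x)=0$ does not belong to $\tilde c$. Hence $e^{-o(1)/\eps}\le\mathcal D\le C$, and \eqref{main} follows.

From now on $T_0=\tilde T_0$ on $\Gamma_N$. Then $m\ge1$. To see this, apply Lemma \ref{lem:window} with all $a_i=0$. On $O$ we have $u_i+\rho_i=\min_l(\tilde u_l+\tilde\rho_l)$. One index $l$ attains the minimum on a nonempty open subset, and Lemma \ref{lem:rigid} gives $\tilde c_l=c_i$.

2. Normalization: Let $\Delta_i=|\tilde c_i^\eps-c_i^\eps|$ for $i\le m$ and $\Delta_i=1$ for $i>m$. We claim that
\[
\mathcal D=e^{o(1/\eps)}\Lambda,\qquad\text{where }\Lambda=\max\Big\{\max_i\Delta_ie^{-\delta_i/2\eps},\ \max_{l>m}e^{-\tilde\delta_l/2\eps}\Big\}.
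\]
Since the delays converge, only the terms $\Delta_ie^{-\tilde\delta_i/2\eps}$ with $i\le m$ need attention. Take a ray of $\tilde c$ from $\Gamma_i$ to a point $x\in\Gamma_N$ with $\tilde D_i(x)=\tilde\delta_i$. If it lies in $\bar\Omega$, then $\delta_i\le\tilde\delta_i$. Otherwise let $\bar\omega_j$, $j>m$, be the last site of $c\setminus\tilde c$ which it meets. By \eqref{causal}, $u_j+\rho_j(x)\le u_i+\tilde\rho_i(x)$, and so $\delta_j\le\tilde\delta_i$. In both cases the term is at most $\Lambda$, which proves the claim.

Pass to a subsequence along which the limits
\[
a_i=\lim2\eps\log(\Lambda/\Delta_i)\in[-\delta_i,\infty],\qquad a=\lim2\eps\log\Lambda
\]
exist. We may assume for $i\le m$ that either $\Delta_i\equiv0$ or $(\tilde c_i^\eps-c_i^\eps)/\Delta_i$ converges. If $c\ne\tilde c$, then $a$ is finite, and $a_i=a$ for $i>m$. On $\Gamma_N$ put
\[
F=\min_i(a_i+D_i),\qquad\tilde F=\min_{l>m}(a+\tilde D_l),
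\]
where an empty minimum is $\infty$. By the definition of $\Lambda$, the minimum of $\min(F,\tilde F)$ over $\Gamma_N$ is $0$.

3. Upper bound: Starting from $c^\eps$, replace the sites $1,\ldots,m$ one after the other by those of $\tilde c^\eps$. All intermediate configurations converge to $c$. Then remove the sites with $i>m$, and finally insert the sites of $\tilde c^\eps$ with $l>m$. Accordingly
\begin{equation}\label{split}
w=w_1+\dots+w_m+w_0-\tilde w_0 .
\end{equation}
Propositions \ref{prop:remove} and \ref{prop:move} give, uniformly on $\Gamma_N$,
\begin{gather*}
|w_i|\le\Lambda e^{-(a_i+D_i-o(1))/2\eps}\quad(1\le i\le m),\\
w_0=\Lambda e^{-(\min_{j>m}(a_j+D_j)+o(1))/2\eps},\qquad\tilde w_0=\Lambda e^{-(\tilde F+o(1))/2\eps}.
\end{gather*}
Here an infinite exponent means that the term is $O(\Lambda e^{-N/\eps})$ for every $N$. Thus $|w|\le e^{o(1/\eps)}\Lambda$, which proves the upper bound.

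4. Lower bound: It suffices to find a nonempty open set at each point of which
\begin{equation}\label{goal}
|w|\ge\Lambda e^{-(\eta+o(1))/2\eps}.
\end{equation}
Indeed, Fatou's lemma then gives $e^{\eta/\eps}\|w\|_{L^2(\Gamma_N)}/\mathcal D\to\infty$.

If $\min F>0$, then $\tilde F<\min(F,\eta)$ near a zero of $\tilde F$. There $\tilde w_0$ dominates in \eqref{split}, and \eqref{goal} holds.

Let $\min F=0$. If an obstructed site has $a_i+\delta_i=0$, then $\Lambda\le e^{-(\delta_*(\mathcal K)-o(1))/2\eps}$, and the left side of \eqref{main} is negative for small $\eps$. Otherwise let $i$ and $O$ be given by Lemma \ref{lem:window}.

We claim that $\tilde F\ne F$ somewhere in $O$. If not, there is $l>m$ such that
\[
a+\tilde u_l+\tilde\rho_l=a_i+u_i+\rho_i
\]
on a nonempty open subset of $O$. Lemma \ref{lem:rigid} gives $\tilde x_l=x_i$ and $a+\tilde u_l=a_i+u_i$. For $i\le m$ this means that two sites of $\tilde c$ have the same center. For $i>m$ we have $a_i=a$, and so $\tilde c_l=c_i$, contrary to the choice of $m$. This proves the claim.

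Shrink $O$ so that $\tilde F\ne F$ throughout. If $i\le m$, shrink it further so that the condition $\dot u\ne g(\xi,\dot x)$ of Proposition \ref{prop:move} holds. This is possible because a nonzero affine function does not vanish on an open subset of the unit sphere. Now let $x\in O$. If $\tilde F(x)<F(x)$, then $\tilde w_0$ dominates in \eqref{split}. If $F(x)<\tilde F(x)$, then $w_i$ (for $i\le m$) or $w_0$ (for $i>m$) has modulus $\Lambda e^{-(F(x)+o(1))/2\eps}$, and all other terms are exponentially smaller. Since $F<\eta$ on $O$, we obtain \eqref{goal}.
\end{proof}

The theorem tells us which sites are recovered by any method that fits the data, within a compact family, up to the noise level.

\begin{corollary}\label{cor:noise}
Let $c$ be spherical, let $\tilde{\mathcal K}$ be a compact family, and let $0<\vartheta<\delta_*(\{c\})$.
\begin{itemize}
\item[(i)] If $\tilde c^\eps\in\tilde{\mathcal K}$ and $\|S_\eps(\tilde c^\eps)-S_\eps(c)\|_{L^2(\Gamma_N)}=O(e^{-\vartheta/2\eps})$, then for all $i$ and $l$
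\[
\dist(c_i,\tilde c^\eps)\le e^{-(\vartheta-\delta_i-o(1))/2\eps},\qquad\dist(\tilde c_l^\eps,c)\le e^{-(\vartheta-\tilde\delta_l^\eps-o(1))/2\eps},
\]
where $\tilde\delta_l^\eps$ are the delays of $\tilde c^\eps$.
\item[(ii)] The data change by $o(e^{-\vartheta/2\eps})$ if all sites with $\delta_i>\vartheta$ are removed. The same holds if a point $c_i$ with $\delta_i<\vartheta$ is displaced by $e^{-(\vartheta-\delta_i+\eta)/2\eps}$, for any $\eta>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{main}, and part (ii) from Propositions \ref{prop:remove} and \ref{prop:move}.
\end{proof}

The compactness argument gives no explicit value for $\eps_0$. We have not determined whether the remainder in \eqref{main} can be dropped when some site is obstructed.

\section{The matrix of the Levenberg Marquardt method}

For known sites, the method of \cite{KT} solves regularized linear systems with the Gauss-Newton matrix $\mathcal H=\big(\int_{\Gamma_N}v_iv_j\big)_{i,j=1}^n$. In the next result the sites may have any smooth shape.

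\begin{theorem}\label{thm:eig}
Let $c$ have no obstructed sites and let $\delta_1\le\dots\le\delta_n$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\mathcal H$ satisfy
\[
\lim_{\eps\to0}\eps\log\lambda_j=-\delta_j,\qquad j=1,\ldots,n .
\]
\end{theorem}
\begin{proof}
Let $z^\eps\in\R^n\setminus\{0\}$ and $\Lambda=\max_i|z_i^\eps|e^{-\delta_i/2\eps}$. Along a subsequence the limits $a_i=\lim2\eps\log(\Lambda/|z_i^\eps|)$ exist, and $\min_i(a_i+\delta_i)=0$. By Theorem \ref{thm:decay}, $|\sum_iz_i^\eps v_i|\le e^{o(1/\eps)}\Lambda$ on $\Gamma_N$. On the set $O$ of Lemma \ref{lem:window} one summand dominates, and its modulus is at least $\Lambda e^{-(\eta+o(1))/2\eps}$. Since $\eta$ and the sequence are arbitrary,
\[
\mathcal Hz\cdot z=e^{o(1/\eps)}\sum_ie^{-\delta_i/\eps}z_i^2
\]
uniformly in $z$. The claim follows from the min-max principle.
\end{proof}

\section{Example}

Let $U$ be the unit disc, $M=\mathrm{Id}$, $\beta=0$ and $r<1/4$. Place three equally spaced centers on the circle of radius $1/2$ and a fourth at the origin, and let $u=0$. By \eqref{T0U}, $T_0=\min_j|x-x_j|-r$ on $\bar\Omega$.

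The three outer sites have delay zero. On $\Gamma_N$ we have $T_0\le\sqrt3/2-r$, with equality exactly at the three points whose directions bisect those of two outer centers. Moreover $\rho_4\ge1-r$ on $\Gamma_N$. Equality holds at these three points, because the radial segments to them pass the outer centers at distance at least $\sqrt3/4>r$. Thus the central site is hidden but not obstructed, and
\[
\delta_4=1-\sqrt3/2 .
\]
For $\eps=0$ the data coincide with those of the three outer sites alone. For all sufficiently small $\eps>0$ they determine all four positions and instants within any given compact family containing this configuration. At noise level $e^{-\vartheta/2\eps}$ the central site is recovered if $\vartheta>1-\sqrt3/2$, and it cannot be detected if $\vartheta<1-\sqrt3/2$. The condition number of $\mathcal H$ is $\exp\big((1-\sqrt3/2+o(1))/\eps\big)$.

\end{document}
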